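\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\cov}{Cov}

\title{A short proof of uniform convergence rates for kernel averages under fixed design with dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the uniform rate in probability obtained by \citet{mt} for kernel averages of strongly mixing, nonstationary and parameter dependent data on the grid $t/T$. No hypothesis is added, and the rate improves when the moments grow with the parameter. Summation by parts removes the kernel, and a stopped sum of exponentials then controls all windows at once. The only result on mixing that we import is Davydov's covariance inequality. The same argument yields their almost sure rate after two corrections to its statement, each of which is justified by a counterexample.
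\end{abstract}

\section{Introduction}\label{sec1}

Uniform bounds for kernel averages underlie much of the asymptotic theory of nonparametric time series models. For random designs, \citet{hansen} obtained such bounds under stationarity and strong mixing, and \citet{kristensen} admitted heterogeneous data indexed by a parameter. \citet{mt}, henceforth MT, treated the deterministic design $t/T$. Their main result, Theorem 1, is a rate in probability that is uniform in the design point and over an expanding parameter set. Their Theorem 2 is an almost sure version.

The proof in MT, which is the only one we know of, follows the scheme of the random design papers. It truncates the observations and discretizes the design point and the parameter together. This produces seven families of kernel averages, each of which is bounded by the exponential inequality of \citet{liebscher} and \citet{rio95}. That inequality rests in turn on a coupling theorem. A dominating kernel and estimates for Riemann sums are also needed.

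The present proof uses none of these tools. Summation by parts bounds the kernel average, at all design points simultaneously, by the largest unweighted sum over a short interval. We cut the sample into blocks and bound all sums of consecutive blocks with one lemma, which takes a few lines to prove (Lemma \ref{lstop}). What remains is to check one identity between exponents.

The ingredients have precedents. Summation or integration by parts is a classical device in kernel smoothing \citep{mack,wu}. Alternating blocks go back to Bernstein, and one-sided truncation in an exponential moment to \citet{fuk}. Passing from a net to all parameters by Markov's inequality is standard \citep[see, e.g.,][Proposition 2.11]{lovas}. Lemma \ref{lstop} is a bound of the same kind as Theorem 6.1 of \citet{rio17}, which is proved by coupling; \citet{dm} derive a related bound by martingale approximation. Our proof of the lemma adapts the false alarm bound for the change point statistic of \citet{shiryaev} and \citet{roberts}, a nonparametric account of which is given by \citet{shin}. What we add is the observation that, once this statistic is stopped, a covariance inequality can take the place of the martingale property, and that the resulting bound suffices for the whole theorem.

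Section \ref{sec2} states the results and Section \ref{sec3} concludes. The theorems are proved in Appendix A, using the two lemmas of Appendix B.

\section{General results for kernel averages}\label{sec2}

Let $\{\epsilon_{i,T}(\gamma):1\le i\le T,\ T\geq 1\}$ be real random variables on a common probability space, indexed by $\gamma\in\Theta\subseteq\R^m$. Fix an integer $j\ge0$ and bandwidths $h=h_T\to0$ with $Th\to\infty$. The object of study is
\begin{equation*}
\hat\Psi(x,\gamma)=\frac1{Th}\sum_{i=1}^T\epsilon_{i,T}(\gamma)\,K\Big(\frac{i/T-x}{h}\Big)\Big(\frac{i/T-x}{h}\Big)^j,\qquad x\in[0,1].
\end{equation*}
For $\sigma$-fields $\mathcal G$ and $\mathcal H$, put $\alpha(\mathcal G,\mathcal H)=\sup\{|P(G\cap H)-P(G)P(H)|:G\in\mathcal G,\ H\in\mathcal H\}$. We work under three assumptions.
\begin{enumerate}
\item[A.1] [Strong Mixing] There are $A>0$ and $\beta>2$ such that, for all $\gamma\in\Theta$ and $1\le t<t+k\le T$,
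\[
\alpha\big(\sigma(\epsilon_{i,T}(\gamma):i\le t),\ \sigma(\epsilon_{i,T}(\gamma):i\ge t+k)\big)\le Ak^{-\beta}.
\]
\item[A.2] [Kernel Function] $K$ is Lipschitz on $\R$ and vanishes outside $[-L_1,L_1]$, where $L_1\geq 1$.
\item[A.3] [Parameter Dependence] There are random functions $\xi_{i,T}\ge0$ for which, almost surely,
\[
|\epsilon_{i,T}(\gamma')-\epsilon_{i,T}(\gamma)|\le\xi_{i,T}(\gamma)\|\gamma'-\gamma\|\quad\text{whenever }\gamma,\gamma'\in\Theta,\ \|\gamma'-\gamma\|\le h.
\]
\end{enumerate}
These are the assumptions of MT with two omissions. Boundedness and integrability of $K$ follow from A.2, and the pointwise moment bounds in their A.3 will not be needed.

Given $c>0$, $\lambda\ge0$ and the exponent $\theta\in(0,1)$ specified in each theorem, let $d_T=T^r$ with $r=\min\{c,(1-\theta)/(2\lambda)\}$, where $r=c$ if $\lambda=0$. Let $\Theta_T$ be the set of parameters $\gamma\in\Theta$ with $\|\gamma\|\le d_T$, and write
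\[
\Delta_T=\sup_{\gamma\in\Theta_T}\sup_{x\in[0,1]}|\hat\Psi(x,\gamma)-\E\hat\Psi(x,\gamma)|,\qquad a_T=\sqrt{\frac{\ln T}{Th}}.
\]
As in MT, both theorems assume the moment bounds
\begin{equation}\label{mom}
\E\sup_{\gamma\in\Theta_T}|\epsilon_{i,T}(\gamma)|^s\le C(1+d_T^\lambda),\qquad
\E\sup_{\gamma\in\Theta_T}\xi_{i,T}(\gamma)^s\le C(1+d_T^\lambda),\qquad 1\le i\le T.
\end{equation}
Constants $C,C_0,C_1$ depend only on the fixed quantities in the hypotheses, and $C$ may change from line to line.

\subsection{Uniform convergence in probability}

\begin{thm}\label{t1}
Let $c>0$, $\lambda\geq0$ and $s>2$. Suppose that
\begin{equation}\label{beta1}
\beta>\frac{m(s-1)(1+2c)+2s-1}{s-2},
\end{equation}
and set
\begin{equation}\label{theta1}
\theta=\frac{\beta(s-2)-m(s-1)(1+2c)-2s+1}{\beta s+m(s-1)+1}.
\end{equation}
If A.1--A.3 and \eqref{mom} hold and $\ln T/(T^\theta h)\to0$, then
\[
\Delta_T=O_p\big(d_T^{\lambda/s}a_T\big).
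\]
\end{thm}

Under these hypotheses, Theorem 1 of MT asserts that $\Delta_T=O_p(d_T^\lambda a_T)$. Since $d_T\to\infty$, Theorem \ref{t1} contains that result, and it is sharper when $\lambda>0$. The gain comes simply from dividing the data by $d_T^{\lambda/s}$ at the outset.

\subsection{Almost sure uniform convergence}

\begin{thm}\label{t2}
Let $c>0$, $\lambda\geq0$ and $s>4$. Suppose that
\begin{equation}\label{beta2}
\beta>\frac{(s-1)(5+m(1+2c))-(s-4)}{s-4},
\end{equation}
and set
\begin{equation}\label{theta2}
\theta=\frac{(\beta+1)(s-4)-(s-1)(5+m(1+2c))}{(\beta+1)s+(m+1)(s-1)}.
\end{equation}
If A.1--A.3 and \eqref{mom} hold and $\ln T/(T^\theta h)=O(1)$, then $\Delta_T=O_{a.s.}(d_T^{\lambda/s}a_T)$. In particular, $\Delta_T=o_{a.s.}(d_T^\lambda a_T)$ when $\lambda>0$.
\end{thm}

The bandwidth condition is weaker than that in Theorem 2 of MT by a factor $(\ln\ln T)^4$. There are two other differences, and at both points the statement in MT is false as printed. In the examples below, $m=\lambda=j=0$, $K(u)=\max\{1-|u|,0\}$, and the data are i.i.d., so that A.1 holds for every $\beta$.

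First, MT claim $o_{a.s.}$ also for $\lambda=0$. Take standard normal data and $h=T^{-\eta}$ with $0<\eta<\min\{\theta,1\}$. The variables $\hat\Psi(2kh)$, $1\le k\le1/(4h)$, are independent, centered and normal, with variances uniformly asymptotic to $2/(3Th)$. Their maximum divided by $a_T$ therefore tends to $\sqrt{4\eta/3}$ in probability, and $\Delta_T$ is not $o_p(a_T)$.

Second, the denominator of $\theta$ in MT has $\beta+1$ where \eqref{theta2} has $(\beta+1)s$. This appears to be a misprint, since their discussion gives the limit $1-4/s$ as $\beta\to\infty$, in agreement with \eqref{theta2}. For $s=5$ and $\beta=235$, the printed formula yields $\theta=9/10$ and allows $h=T^{-4/5}$. Take symmetric data with $P(|\epsilon_{i,T}|>t)=t^{-6}$ for $t\ge1$. With probability tending to one, the largest absolute value, attained at $i^*$ say, exceeds $T^{1/7}$. Conditioning on all the absolute values and using symmetry, we get $Th|\hat\Psi(i^*/T)|\ge|\epsilon_{i^*,T}|$ with probability at least $1/2$. As $Th\,a_T=T^{1/10}\sqrt{\ln T}$, even $\Delta_T=O_p(a_T)$ fails.

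\section{Conclusion}\label{sec3}

On an equally spaced grid, uniform rates for kernel averages reduce to a bound on increments of partial sums, and that bound follows from a covariance inequality and Markov's inequality. This proves the weak uniform rate of MT for their full range of moments, mixing rates and bandwidths. Applying the bound twice proves the corrected strong rate.

\section*{Appendix A: Proofs}

Throughout, $T$ is large, $\gamma$ ranges over $\Theta_T$, and $J$ ranges over the intervals of integers in $\{1,\dots,T\}$. With $W_i=\sup_\gamma|\epsilon_{i,T}(\gamma)|+\sup_\gamma\xi_{i,T}(\gamma)$, put
\begin{gather*}
X_i(\gamma)=d_T^{-\lambda/s}\big(\epsilon_{i,T}(\gamma)-\E\epsilon_{i,T}(\gamma)\big),\qquad Y_i=d_T^{-\lambda/s}(W_i+\E W_i),\\
S_J(\gamma)=\sum_{i\in J}X_i(\gamma),\qquad M(\ell)=\sup_\gamma\max_{|J|\le\ell}|S_J(\gamma)|.
\end{gather*}
Then $|X_i(\gamma)|\le Y_i$, and $\E Y_i^s\le C$ by \eqref{mom}. By A.3, almost surely $|X_i(\gamma')-X_i(\gamma)|\le Y_i\|\gamma'-\gamma\|$ whenever $\|\gamma'-\gamma\|\le h$; in particular, $M(\ell)$ is measurable. H\"older's inequality gives $(\sum_{i\in J}Y_i)^s\le|J|^{s-1}\sum_{i=1}^TY_i^s$, so by Markov's inequality
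\begin{equation}\label{crude}
P\Big(b\max_{|J|\le\ell}\sum_{i\in J}Y_i>1\Big)\le CT\ell^{s-1}b^s,\qquad b>0,\ \ell\ge1.
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem \ref{t1}.}
\emph{Step 1: removing the kernel.}
Fix $x$. The indices $i$ with $|i/T-x|\le L_1h$ form an interval $\{k,\dots,k'\}$ with at most $\ell_T:=3L_1Th\le T$ elements. Let $w(u)=K(u)u^j$, let $w_i=w((i/T-x)/h)$ on this interval, and let $w_{k'+1}=0$. Then
\[
\sum_{i=k}^{k'}w_iX_i(\gamma)=\sum_{i=k}^{k'}(w_i-w_{i+1})\,S_{\{k,\dots,i\}}(\gamma).
\]
The sum of the $|w_i-w_{i+1}|$ is at most the total variation of $w$, which is finite by A.2. Since $1/(Th)=a_T^2/\ln T$, it follows that
\begin{equation}\label{abel}
\frac{\Delta_T}{d_T^{\lambda/s}a_T}\le C\,\frac{a_TM(\ell_T)}{\ln T}.
\end{equation}

\emph{Step 2: from short intervals to long ones.}
We show that, for all $b>0$, $\ell\ge1$, $p\in[1,T]$ and $\delta\in[1/T,h]$,
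\begin{equation}\label{key}
\begin{split}
P\big(bM(\ell)>C_0(\ln T+b^2\ell)\big)&\le P\big(bM(p)>1\big)+CT\ell^{s-1}(b\delta)^s\\
&\qquad+C(T^c/\delta)^m\,Tp^{-1-\beta}+CT^{-2}.
\end{split}
\end{equation}

Let $\Gamma$ be a maximal subset of $\Theta_T$ with pairwise distances greater than $\delta$. Every point of $\Theta_T$ is within $\delta$ of $\Gamma$, and comparing volumes gives $|\Gamma|\le(3T^c/\delta)^m$. Let $q=\lfloor p\rfloor$ and form the blocks $B_k=\{(k-1)q+1,\dots,kq\}$, $1\le k\le T/q$. By \eqref{beta1} we have $\beta(1-2/s)>1$, so Lemma \ref{ldav} yields
\[
\E S_{B_k}(\gamma)^2\le Cq\Big(1+\sum_{t\ge1}t^{-\beta(1-2/s)}\Big)\le C_1q.
\]

For each $\gamma\in\Gamma$ and each choice of sign, apply Lemma \ref{lstop} to the variables $U_k=\pm bS_{B_k}(\gamma)$, once along the odd $k$ and once along the even $k$. Blocks of equal parity are at distance at least $q+1>p$, so we may take
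\[
\bar\alpha=Ap^{-\beta},\qquad v=C_1b^2q,\qquad y=(m(c+1)+3)\ln T.
\]
There are $4|\Gamma|$ sequences, each with at most $2T/p$ terms. The union of their exceptional events thus has probability at most $8|\Gamma|(T/p)(e^{-y}+44\bar\alpha)$, which is covered by the last two terms of \eqref{key}.

Suppose that none of these events occurs and that $bM(p)\le1$. Then $\min\{U_k,1\}=U_k$ for every $k$. An interval $J$ with $|J|\le\ell$ consists of at most $\ell/q$ consecutive blocks and at most two further intervals of length at most $p$. Adding the odd blocks, the even blocks and these two intervals, we obtain
\[
b|S_J(\gamma)|\le 2y+C_1b^2\ell+2,\qquad\gamma\in\Gamma.
\]
Passing from $\Gamma$ to $\Theta_T$ adds at most $b\delta\max_{|J|\le \ell}\sum_{i\in J}Y_i$ to this bound. By \eqref{crude}, that quantity exceeds $1$ with probability at most $CT\ell^{s-1}(b\delta)^s$. This proves \eqref{key}.

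\smallskip
\emph{Step 3: choosing the scales.}
Put $\kappa=(1-\theta)/2$, which lies in $(0,1/2)$ by \eqref{beta1} and \eqref{theta1}, and put $\rho=(s\kappa-1)/(s-1)<\kappa$. The bandwidth condition says exactly that $a_TT^\kappa\to0$. Definition \eqref{theta1} rearranges to $(\beta+1)(s-2-s\theta)=(s-1)\big(3-\theta+m(1+2c+\theta)\big)$, that is,
\begin{equation}\label{id}
(\beta+1)\rho=1+\kappa+m(c+1-\kappa).
\end{equation}
In particular, $\rho>0$. Apply \eqref{key} with
\[
b=a_T,\qquad\ell=\ell_T,\qquad p=T^\rho,\qquad\delta=T^{\kappa-1}\le T^{-\theta}\le h.
\]
The first term on its right side is at most $C(a_TT^\kappa)^s$ by \eqref{crude}. So is the second, because $\ell_T\le T$. The third is $CT^{-\kappa}$ by \eqref{id}. Hence the right side tends to zero. Since $a_T^2\ell_T=3L_1\ln T$, we have $a_TM(\ell_T)\le C\ln T$ with probability tending to one, and \eqref{abel} completes the proof.\qed

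\bigskip
\noindent\textbf{Technical Remarks.} Three points account for the economy over the argument of MT.
\begin{enumerate}
\item[(i)] The kernel appears only in Step 1, through its total variation. This dispenses with the grid in $x$, the dominating kernel and the Riemann sums. It also shows that any compactly supported kernel of bounded variation is admissible, including the uniform kernel.
\item[(ii)] Large observations and the discretization of $\gamma$ are both handled by \eqref{crude}, so the data are never split into bounded and tail parts. In particular, only the moments of $\xi_{i,T}$ are used. MT apply their exponential inequality to $\xi_{i,T}$ as well, although A.1 does not assume that this array is mixing.
\item[(iii)] Lemma \ref{lstop} pays the mixing error once per block, whereas a union bound over design points pays it again for each window that contains the block. Its proof requires no coupling.
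\end{enumerate}

\medskip
\noindent\textbf{Proof of Theorem \ref{t2}.}
By \eqref{beta2} we have $\beta>4+m$, and hence $\beta(1-2/s)>1$. Thus \eqref{abel} and \eqref{key} remain valid. Put $\kappa=(1-\theta)/2\in(0,1/2)$, so that $a_TT^\kappa=O(1)$ and $T^{\kappa-1}\le h$. Definition \eqref{theta2} is equivalent to
\[
(\beta+1)\frac{s\kappa-2}{s-1}=3-\kappa+m(c+1-\kappa).
\]
This time define $\rho>0$ by $(\beta+1)\rho=5/2+m(c+1-\kappa)$. As $3-\kappa>5/2$, we get $(s-1)\rho<s\kappa-2$. Consequently $\rho<\kappa$ and $s(\rho-1/2)<-3/2$.

First apply \eqref{key} with $(b,\ell,p,\delta)=(T^{-\kappa}(\ln T)^2,\,T^\kappa,\,T^\rho,\,T^{\kappa-1})$. Using \eqref{crude}, the first three terms on its right side are at most constant multiples of
\[
T^{1+(s-1)\rho-s\kappa}(\ln T)^{2s},\qquad T^{-(s-1)(1-\kappa)}(\ln T)^{2s},\qquad T^{-3/2}.
\]
Each exponent of $T$ is below $-1$, and $b^2\ell\to0$. Therefore $M(T^\kappa)\le2C_0T^\kappa/\ln T$ outside events with summable probabilities. Since $a_TT^\kappa=O(1)$, it follows that $\sum_TP(a_TM(T^\kappa)>1)<\infty$.

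Now apply \eqref{key} with $(b,\ell,p,\delta)=(a_T,\,\ell_T,\,T^\kappa,\,T^{\rho-1})$. We have just shown that the first term is summable. Since $a_T^2\ell_T=3L_1\ln T$ and $\ell_T\le T$, the second and third are at most constant multiples of
\[
T^{s(\rho-1/2)}(\ln T)^{s/2},\qquad T^{-3/2-(\beta+1-m)(\kappa-\rho)},
\]
which are summable as well. By the Borel--Cantelli lemma, almost surely $a_TM(\ell_T)\le C\ln T$ for all large $T$, and \eqref{abel} gives the rate. The last assertion holds because $d_T^{\lambda/s}=o(d_T^\lambda)$ when $\lambda>0$.\qed

\section*{Appendix B: Auxiliary Results}

The first lemma is the classical covariance inequality of \citet{davydov}; see \citet[Theorem A.5 and Corollary A.2]{hall}.

\begin{lem}\label{ldav}
If $2<s\le\infty$ and $U,V\in L^s$, then
\[
|\cov(U,V)|\le8\,\alpha(\sigma(U),\sigma(V))^{1-2/s}\,\|U\|_s\|V\|_s.
\]
\end{lem}

The second lemma bounds all sums of consecutive terms of a weakly dependent sequence. The process $Z_k$ in its proof is the Shiryaev--Roberts statistic, rescaled and stopped on reaching $1$.

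\begin{lem}\label{lstop}
Let $U_1,\dots,U_n$ be centered random variables such that $\E U_k^2\le v$ and $\alpha(\sigma(U_1,\dots,U_{k-1}),\sigma(U_k))\le\bar\alpha$ for every $k$. Then, for all $y\ge0$,
\[
P\bigg(\max_{1\le i\le k\le n}\ \sum_{t=i}^k\big(\min\{U_t,1\}-v\big)\ge y\bigg)\le n\,(e^{-y}+44\bar\alpha).
\]
\end{lem}

\begin{proof}
Let $F_k=\exp(\min\{U_k,1\}-v)\in(0,e]$. Since $e^{\min\{u,1\}}\le1+u+u^2$ for all real $u$, we have $\E F_k\le e^{-v}(1+v)\le1$. Set $Z_0=0$ and
\[
Z_k=\begin{cases}(Z_{k-1}+e^{-y})F_k,&\text{if }Z_{k-1}<1,\\ Z_{k-1},&\text{otherwise.}\end{cases}
\]
If $Z_n<1$, the second rule was never used, so $Z_k=e^{-y}\sum_{i=1}^kF_i\cdots F_k<1$ for every $k$. The event in the lemma therefore forces $Z_n\ge1$, and its probability is at most $\E Z_n$.

The variable $H_k=(Z_{k-1}+e^{-y})\mathbf 1\{Z_{k-1}<1\}$ is a function of $U_1,\dots,U_{k-1}$ with values in $[0,2]$, and $Z_k-Z_{k-1}\le e^{-y}+H_k(F_k-1)$. Using $\E F_k\le1$ and then Lemma \ref{ldav} with $s=\infty$, we get
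\[
\E(Z_k-Z_{k-1})\le e^{-y}+\cov(H_k,F_k)\le e^{-y}+16e\,\bar\alpha\le e^{-y}+44\bar\alpha.
\]
Summing over $k$ finishes the proof.
\end{proof}

\end{document}
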